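# Mean-field limit and self-trapping in a population of oscillatory and excitable elements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Kuramoto–Shinomoto–Sakaguchi model an element responds to pulses, its own included, while it is firing. The pulses therefore control their own duration. We ask when a finite population of this kind obeys the delta-pulse mean-field equation analyzed by O'Keeffe and Strogatz. We take $N$ independently sampled elements, a frequency density that is Lorentzian or bounded with compact support, and Lipschitz pulses of width $\epsilon\to0$. For either sign of the coupling, we prove that the mean-field equation is valid on a fixed time interval, for all Lipschitz initial phase densities, if and only if $N\epsilon\to\infty$. For identical inhibitory elements this condition is not sufficient. We also treat $N\epsilon\to0$, for positive initial densities. With bounded frequencies the coupling then collapses to a constant frequency shift that is independent of its magnitude. With Lorentzian frequencies the integrated activity diverges.

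## I. Introduction

Kuramoto, Shinomoto, and Sakaguchi [1] modeled a neural population by phase rotators, each driven by the population average of a delta function of phase. O'Keeffe and Strogatz [2] applied the Ott–Antonsen ansatz [3] to a Lorentzian version of this model, and found bistability and, under inhibition, a collective rhythm. Both analyses concern an infinite population, in which the average of the delta functions is replaced by the density at the firing phase.

This replacement is unusually delicate here. The effect of a pulse depends on how long its emitter takes to cross the firing phase, and that time depends on the pulses. In the Winfree models of Ref. [4] and in theta neurons [5], the response to input vanishes at the firing phase. In the present model it does not. A small clump of elements can hold itself at the firing phase and drive everyone else for as long as it stays together. Random initial data contain such clumps whenever $N\epsilon\ll\log N$, where $\epsilon$ is the pulse width. Do they take over the population?

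It is known that the limits of large $N$ and small width need not commute in pulse-coupled systems [4]. In particular, Zillmer *et al.* [6] found that the stability of integrate-and-fire splay states depends on the ratio of pulse width to interspike interval. For the present model, the classical proof of the mean-field limit [7] pays a factor $\exp(C/\epsilon^2)$, and so reaches only widths of order $(\log N)^{-1/2}$. The theories of moderate and singular interaction [8–10] treat kernels of other kinds. We know of no earlier result for this model at widths that are a negative power of $N$.

We show that the exact condition is $N\epsilon\to\infty$. The spread of frequencies disperses the clumps quickly enough, however slowly $N\epsilon$ grows. Our proof controls the activity along all possible histories at once, by a multiscale argument. That strategy comes from work on walks in dynamic random environments [11,12], where it gives lower bounds on the particle density along every path. We also need a matching upper bound, for particles that travel in straight lines and can be followed indefinitely. This is the main new step.

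## II. The model

We study
$$
\dot\theta_i=\omega_i+b\cos\theta_i+K\sigma_N,\qquad \sigma_N=\frac1N\sum_{j=1}^NP_\epsilon(\theta_j),\tag{1}
$$
with $b\in\mathbb R$ and $K\ne0$. As in Ref. [2], the *activity* $\sigma_N$ includes the term $j=i$. The pulse $P_\epsilon$ is the $2\pi$-periodic extension of $\epsilon^{-1}p(\theta/\epsilon)$. Here $p\ge0$ is even, Lipschitz and supported in $[-1,1]$, with $\int p=1$ and $p(0)>0$. An element is *firing* when its phase is within $\epsilon$ of $2\pi\mathbb Z$. The width $\epsilon=\epsilon_N$ tends to zero as $N\to\infty$, and we write
$$
\lambda=N\epsilon,\qquad \ell=\log(1/\epsilon).
$$

The *labels* $x_i=(\theta_i(0),\omega_i)$, $i=1,2,\dots$, are independent with density $\rho_0(\theta,\omega)g(\omega)$. We assume that $g$ is either Lorentzian, as in Ref. [2], or bounded with compact support, as in Ref. [1]. We call $\rho_0$ *admissible* if each $\rho_0(\cdot,\omega)$ is a probability density on the circle, Lipschitz uniformly in $\omega$.

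The delta-pulse mean-field equation is
$$
\partial_t\rho+\partial_\theta\big[(\omega+b\cos\theta+K\sigma)\rho\big]=0,\qquad \sigma(t)=\int\rho(0,\omega,t)g(\omega)\,d\omega.\tag{2}
$$
Let $\bar\theta_i$ be the solution of Eq. (1) with label $x_i$ when $\sigma_N$ is replaced by $\sigma$.

Fix $T>0$. Positive constants $C,c$ may depend on $g,\rho_0,p,b,K,T$. We write "w.h.p." for "with probability tending to one."

## III. Results

### A. The two regimes

**Theorem 1.** *Under the assumptions of Sec. II, the following are equivalent.*

*(a) $N\epsilon\to\infty$.*

*(b) For every admissible $\rho_0$, $\int_0^T|\sigma_N-\sigma|\,dt\to0$ in probability.*

*(c) For every admissible $\rho_0$, $\max_{i\le N}\sup_{t\le T}|\theta_i-\bar\theta_i|\to0$ in probability.*

For example, let $g$ be Lorentzian and let $\rho_0$ be a Poisson kernel independent of $\omega$. If $N\epsilon\to\infty$, then by (c) the order parameter $N^{-1}\sum e^{i\theta_j(t)}$ converges to the solution of the planar narrow-pulse system of Ref. [2].

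**Theorem 2.** *Suppose $N\epsilon\to0$ and $\rho_0$ is admissible and positive. Almost surely, the following hold.*

*(i) If $g$ has compact support with extreme points $\omega_-<\omega_+$, then $K\int_0^t\sigma_N\to\nu t$ uniformly on $[0,T]$, where*
$$
\nu=\max(0,-\omega_--b)\ \text{ if }K>0,\qquad \nu=\min(0,-\omega_+-b)\ \text{ if }K<0.
$$

*(ii) If $g$ is Lorentzian, then $\int_0^t\sigma_N\to\infty$ for every $t>0$.*

In case (i) the elements move as if uncoupled, with frequencies $\omega_i+\nu$. For the parameters of Ref. [1], namely $K>0$ and $0<\omega_i<b$, we get $\nu=0$, so the coupling disappears altogether. For $K<0$, $b>0$ and $\omega_+>-b$, arbitrarily weak inhibition makes every element with $\omega_i<\omega_+$ rotate backward.

### B. Reduction to a driven population

A *drive* is a continuous function $\psi$ with $\psi(0)=0$. It defines a flow $\Theta_t=\Theta_t^\psi(\theta,\omega)$ by
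$$
\Theta_t=\theta+\omega t+b\int_0^t\cos\Theta_s\,ds+\psi(t).\tag{3}
$$
Equation (1) says that $\theta_i(t)=\Theta^{\psi_N}_t(x_i)$, where $\psi_N(t)=K\int_0^t\sigma_N$.

The transported density satisfies
$$
\rho^\psi(\Theta_t,\omega,t)=\rho_0(\theta,\omega)\exp\Big(b\int_0^t\sin\Theta_s\,ds\Big).
$$
It is therefore bounded and Lipschitz in the phase, uniformly in $\psi$, $\omega$ and $t\le T$. For a set $J$ of frequencies, put
$$
\sigma_N^J[\psi](t)=\frac1N\sum_{\omega_i\in J}P_\epsilon(\Theta_t^\psi(x_i)),\qquad
\sigma^J[\psi](t)=\int_J\rho^\psi(0,\omega,t)g\,d\omega.
$$
We omit $J$ when $J=\mathbb R$. We have $\sigma[\psi]\le C_0$ for a constant $C_0$. Gronwall's inequality, applied forward and backward along Eq. (3), gives
$$
|\Theta_t^\psi-\Theta_t^\chi|+|\sigma[\psi](t)-\sigma[\chi](t)|\le C\sup_{s\le t}|\psi(s)-\chi(s)|.\tag{4}
$$
Picard iteration now yields a unique drive with $\bar\psi(t)=K\int_0^t\sigma[\bar\psi]$. This defines the solution of Eq. (2).

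By Eqs. (3) and (4), the convergence in (c) is equivalent to uniform convergence $\psi_N\to\bar\psi$ in probability. In particular, (b) implies (c).

Let $B=C_0T+1$. Let $T'$ be the smaller of $T$ and the first time at which $\int_0^t\sigma_N=B$. To show that (a) implies (b), it suffices to prove
$$
\int_0^{T'}|\sigma_N-\sigma[\psi_N]|\,dt\to0\quad\text{in probability}.\tag{5}
$$
Indeed, Eq. (5) forces $T'=T$ w.h.p., and Eq. (4) with Gronwall's inequality then gives (b).

We will use two tools. The first is a flux identity. Since $P_\epsilon$ has unit mass per period,
$$
\Big|\int_0^tP_\epsilon(\theta_j)\dot\theta_j\,ds-\frac{\theta_j(t)-\theta_j(0)}{2\pi}\Big|\le1.\tag{6}
$$
Inserting Eq. (1), we find for $|\omega_j|\ge2|b|+1$ that
$$
\int_0^{T'}P_\epsilon(\theta_j)\,dt\le C+\frac{2|K|}{|\omega_j|}\int_0^{T'}\sigma_NP_\epsilon(\theta_j)\,dt.\tag{7}
$$
If $|\omega_j|\ge R_*:=4|K|\|p\|_\infty/\epsilon$, the last term is at most half the left side. It can then be dropped after doubling $C$.

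The second tool says that there are few distinguishable flows. Until the end of Sec. III D, all drives are Lipschitz. For $0<\tau\le T$, let $\mathcal F_\tau$ be the family of circle-valued maps $\Theta_t^\psi$, over all drives and all $t\le\tau$. A *net on $J$* is a subset of $\mathcal F_\tau$ that approximates every member to within $\epsilon^3$, uniformly over $\theta$ and $\omega\in J$.

**Lemma 1.** *For small $\epsilon$ and every bounded interval $J$, the family $\mathcal F_\tau$ has a net on $J$ of size at most $\exp[C(1+\tau|J|)\ell^2]$. If $\tau|J|\le\epsilon^{1/200}$, it has one of size at most $\epsilon^{-C}$.*

*Proof.* We use the Möbius structure of the flow [13]. We have $e^{i\Theta}=z_1/z_2$, where $z(0)=(e^{i\theta},1)$ and
$$
\dot z=\frac i2\begin{pmatrix}\omega+\dot\psi&b\\-b&-\omega-\dot\psi\end{pmatrix}z .
$$
The fundamental matrix $G(\omega)$ is entire, with $\|G^{\pm1}\|\le e^{\tau(|b|+|\operatorname{Im}\omega|)/2}$ whatever the drive. For real $\omega$ we have $|z_1|=|z_2|\ge c$, so $e^{i\Theta}$ is a Lipschitz function of $G$.

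Suppose $h=\tau|J|\le1$. Expand $G$ in powers of $\tau(\omega-\omega_0)$ about the midpoint of $J$. By Cauchy's estimate the coefficients are bounded by $C$, so the $k$th term is at most $C(h/2)^k$ on $J$. To reach accuracy $c\epsilon^3$ we need $C\ell$ terms, and only boundedly many if $h\le\epsilon^{1/200}$. Round their coefficients to precision $c\epsilon^3$, and select one map for each list of rounded coefficients that occurs. For a longer $J$, use the lists from $\lceil\tau|J|\rceil$ subintervals together. ∎

**Lemma 2.** *W.h.p. the following holds for all drives, all $t\le T$, and all $J=[r,r+1)$ with $r\in\mathbb Z$ and $|r|\le\epsilon^{-2}$. At most $C(\lambda+\ell^2)$ elements with frequency in $J$ are firing, and, with $g_J=\int_Jg$,*
$$
|\sigma_N^J[\psi]-\sigma^J[\psi]|\le C\big(\sqrt{g_J\ell^2/\lambda}+\ell^2/\lambda+\epsilon\big).
$$

*Proof.* For a fixed map, the summands of $\sigma^J_N$ are at most $C/\epsilon$. They have variance at most $Cg_J/\epsilon$ and mean $\sigma^J+O(\epsilon)$. Apply Bernstein's inequality, with failure probability $e^{-C\ell^2}$, to each $J$ and each member of its net. Do the same for the number of phases within $2\epsilon$ of zero. Passing from a map to its approximation changes $P_\epsilon$ by at most $C\epsilon$. ∎

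Lemma 2 proves Eq. (5) when $\lambda\ge\ell^4$. Put $\Omega=\lceil\sqrt\ell\,\rceil$. The unit intervals in $[-\Omega,\Omega)$ give a total error of at most $C\Omega/\ell$. For the other unit intervals up to $R_*$, we have $\sigma_N^J\le C(g_J+\ell^{-2})$, and hence
$$
\sum_J\sigma_N^J/|r|\le C(1/\Omega+1/\ell).
$$
Averaging Eq. (7) shows that the elements outside $[-\Omega,\Omega)$ contribute $o(1)$ to $\int_0^{T'}\sigma_N$. Their contribution to $\sigma[\psi_N]$ is also $o(1)$.

It remains to treat $\lambda\to\infty$ with $\lambda<\ell^4$.

### C. Narrow pulse: control at most times

In this range clumps occur, so we seek an estimate that holds at most times. The extra parameter $\Lambda$ below will be used for the Lorentzian tails.

**Proposition 3.** *Fix $\eta\in(0,1]$. There are $\Lambda_0,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$ and $\max(\lambda,\Lambda_0)\le\Lambda\le\ell^{210}$, and let $J=(-\Omega,\Omega)$ with $\Omega\le\Lambda^{100}$. With probability at least $1-\epsilon$, every drive of total variation at most $|K|B$ satisfies*
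$$
|\sigma_N^J[\psi](t)-\sigma^J[\psi](t)|\le3\eta\Lambda/\lambda
$$
*for all $t\in[0,T]$ outside a set of measure at most $\Lambda^{-3}$, which may depend on the drive.*

The proof has four steps. It uses an integer $A\ge200$, fixed in the second step. Then $\Lambda_0$ is taken large and $\epsilon_0$ small.

#### 1. Elements as random lines

Define scales $L_0=\lceil\Lambda^{100}\rceil$ and $L_j=L_{j-1}^9$. Let $n$ be the largest index with $L_n\le\epsilon^{-1/10}$. Then $n\ge1$ and $L_n>\epsilon^{-1/90}$.

Cover $[0,T]$ by consecutive windows $t=t_0+\epsilon s$, $0\le s\le L_n$, keeping the drive constant after $T$. Fix a net for $\mathcal F_T$ on $J$. It has at most $\exp(\ell^C)$ members. In each window, let $\Phi$ be a member approximating $\Theta^\psi_{t_0}$, with values in $(-\pi,\pi]$.

We associate a line to each element with $\omega_i\in J$, and a path to the drive:
$$
a_i(s)=\Phi(x_i)/\epsilon+\omega_is,\qquad y(s)=-bs-[\psi(t_0+\epsilon s)-\psi(t_0)]/\epsilon .
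$$
For a set $S$ of lines, put $u_S(s,y)=\sum_{a\in S}p(a(s)-y)$. Let $u$ be the sum over all lines, and let $\bar u$ be its expectation for fixed $\Phi$.

A *level-$j$ interval* has the form $[kL_j,(k+1)L_j]$. A time $s$ is *calm* if, for each $j\le n$, the path has variation at most $L_j^2$ on the level-$j$ interval containing $s$. The total variation over all windows is at most $C/\epsilon$. Hence the times that are not calm have $t$-measure at most $\sum_jC/L_j\le C/L_0$.

By Eq. (3),
$$
\Theta_t(x_i)/\epsilon=a_i(s)-y(s)+O(\epsilon^2)+b\int_0^s(\cos\Theta-1)\,ds' .
$$
Let $s$ be calm. If $|\Phi(x_i)|>4\epsilon L_n^2$, both $\epsilon P_\epsilon(\Theta_t(x_i))$ and $p(a_i(s)-y(s))$ vanish. Otherwise $|\Theta|\le C\epsilon L_n^2$ throughout the window, and the two differ by at most $C\epsilon^2L_n^5\le C\epsilon^{3/2}$. This holds for every possible label. Summing it over the sample and integrating it against $\rho_0g$ gives
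$$
\lambda\big(\sigma_N^J[\psi]-\sigma^J[\psi]\big)(t)=(u-\bar u)(s,y(s))+O(\lambda\epsilon^{1/2}).\tag{8}
$$

For fixed $\Phi$ the lines are independent and have slopes at most $L_0$ in modulus. The pair $(a_i(s),\omega_i)$ has density at most $C\epsilon g(\omega)$. So the expected numbers of lines through one vertical segment of length $w$, and through two such segments at times $s\ne s'$, are at most
$$
C\Lambda w\qquad\text{and}\qquad C\Lambda w^2/|s-s'|.\tag{9}
$$

A *level-$j$ box* is a set $Q=I\times[y_0-2L_j^2,y_0+2L_j^2]$, where $I$ is a level-$j$ interval and $y_0\in\mathbb Z$. Its *children* are the level-$(j-1)$ boxes with $I'\subset I$ and $|y_0'-y_0|\le2L_j^2$. There are at most $L_j^3$ of them. The *top box* has $I=[0,L_n]$ and $y_0=0$.

The *box of the path* over $I$ has $y_0=\lfloor y(\min I)\rfloor$. At a calm time $s$, these boxes form a chain of children descending from the top box, and all of them contain $(s,y(s))$.

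A line $a$ *visits* $Q$ if $|a(\min I)-y_0|\le4L_j^2$. A line that passes within vertical distance 1 of a point of $Q$, or visits a child of $Q$, visits $Q$. Any two visitors satisfy
$$
d_Q(a,a'):=\max_I|a-a'|\le10L_j^2 .
$$

#### 2. Unlikely configurations

Let $Q$ have level $j$. A *convoy* in $Q$ is a set of $A$ visitors with pairwise distances $d_Q\le L_j^{1/3}$. For $j\ge1$, put $m_j=\lceil L_{j-1}^{1/20}\rceil$. A *crowd* is a set of $m_j$ visitors with pairwise distances $d_Q\le L_j^{1/2}$.

We say that a set $S$ of lines *spoils* $Q$ in any of the following cases:

- $S$ contains a convoy in $Q$.
- $j=0$, and at some point of $Q$ either $u_S>\bar u+\eta\Lambda$ or more than $\Lambda^2$ lines of $S$ pass within vertical distance 1.
- $j\ge1$, and $S$ contains either a crowd in $Q$ or $m_j$ disjoint subsets each of which spoils some child.

Spoiling is monotone in $S$ and depends only on the visitors of $Q$. A minimal spoiling set has at most $L_j^{1/20}$ lines. Indeed, its size is at most $\max(A,\Lambda^2+1)$ at level 0, and by induction at most $m_jL_{j-1}^{1/20}$ at level $j$.

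We claim that, for fixed $\Phi$, the set of all lines spoils a given level-$j$ box with probability at most $L_j^{-36}$.

By Eq. (9), the probability of a convoy is at most
$$
C\Lambda L_j^2\,(C\Lambda L_j^{-1/3})^{A-1}\le L_j^{3-(A-1)/4}\le L_j^{-46}.
$$

At level 0, take a grid of mesh $L_0^{-2}$ in $Q$. It has at most $CL_0^7$ points. By Bernstein's inequality, except with probability $CL_0^7e^{-c\eta^2\Lambda}$, every grid point has $u\le\bar u+\eta\Lambda/2$ and at most $\Lambda^2$ lines within vertical distance 2. Rounding a point to the grid changes each $a(s)-y$ by at most $2/L_0$. It therefore changes $u$ and $\bar u$ by at most $C\Lambda^2/L_0$. This proves the claim for $j=0$.

At level $j\ge1$, the probability of a crowd is at most
$$
L_j^3(C\Lambda)^{m_j-1}/(m_j-1)!\le e^{-m_j},
$$
since $m_j\ge\max(\Lambda^5,L_j^{1/180})$. By induction, the event $E$ that some child is spoiled has probability at most $L_j^3L_{j-1}^{-36}=1/L_j$.

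We now use the van den Berg–Kesten–Reimer inequality, in the form of Theorem 5 of Ref. [14]. For independent variables and a Borel event $E$, it bounds by $\Pr(E)^m$ the probability that $m$ disjoint sets of variables each force $E$ by their values alone. So the disjoint subsets in the last case exist with probability at most $e^{-m_j}$. This completes the induction.

Next we show that the top box is unspoiled for every $\Phi$ in the net, except with probability $\epsilon/2$. Crowds and disjoint subsets are excluded by a union bound, because $m_n\ge\epsilon^{-c}$.

For convoys we need the second part of Lemma 1. A convoy in the top box has frequencies within $2L_n^{-2/3}$ of one another, and $\Phi$-values within $\epsilon L_n^{1/3}$. Cover $J$ by half-overlapping intervals $J'$ of length $4L_n^{-2/3}$. Cover the circle by half-overlapping arcs of length $4\epsilon L_n^{1/3}$. Taking a net on each $J'$, we see that the labels of the convoy lie in one of $\epsilon^{-C}$ fixed sets of the form
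$$
\{x:\ \omega\in J',\ \Phi'(x)\in\text{arc}\}.
$$
The expected number of labels in each set is at most $C\Lambda L_n^{-1/3}\le\epsilon^{1/360}$. So the probability of a convoy for any $\Phi$ is at most $\epsilon^{A/360-C}$, with $C$ independent of $A$. We fix $A$ to make this at most $\epsilon^2$.

#### 3. Excess activity

Call a box *sound* if both of the following hold:

- It has no convoy at all.
- There is a set $U$ of fewer than $A$ lines whose complement does not spoil it.

The top box is sound, with $U$ empty. The point of the next lemma is that the allowance of $A$ exceptional lines does not grow from one level to the next.

**Lemma 4.** *If $Q$ is sound and has level $j\ge1$, the time intervals of its unsound children cover a set of measure at most $CL_{j-1}^{-1/6}L_j$.*

*Proof.* Write $H=L_{j-1}$, $L=L_j=H^9$ and $m=m_j$. Outside $U$, choose a maximal disjoint family of minimal sets that each spoil a child. It has fewer than $m$ members. Let $Y$ be the union of $U$ and these sets. Then $|Y|\le2H^{1/10}$, and the complement of $Y$ spoils no child.

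Suppose $d_Q(a,a')=r\ge2w$. If $|a-a'|\le w$ somewhere in $I$, then the slope of $a-a'$ has modulus at least $r/2L$. Hence
$$
\big|\{s\in I:|a(s)-a'(s)|\le w\}\big|\le4wL/r.\tag{10}
$$

Let $E_1$ be the set of times at which two lines of $Y$ with $d_Q>H^3/2$ are within $10H^2$ of each other. By Eq. (10),
$$
|E_1|\le C|Y|^2L/H\le CH^{-4/5}L.
$$

Let $E_2$ be the set of times at which some $a\in Y$ is within $H^{1/3}$ of a visitor $a'\notin U$ satisfying
$$
H^3/2<d_Q(a,a')\le3H^{-2/3}L .
$$
Parametrize lines by their values at the two ends of $I$, so that $d_Q$ is the maximum metric in the plane. There is no crowd outside $U$. Covering by squares of side $L^{1/2}$ therefore shows that at most $Cm(1+r^2/L)$ visitors outside $U$ lie within distance $2r$ of a given line. Summing Eq. (10) over dyadic $r$ in the indicated range gives
$$
|E_2|\le C|Y|m\sum_r\Big(1+\frac{r^2}L\Big)\frac{H^{1/3}L}r\le CH^{3/20-1/3}L\le CH^{-1/6}L .
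$$

Now take a child whose time interval $I'$ is not contained in $E_1\cup E_2$. We show that it is sound.

Suppose $A$ lines of $Y$ visit the child. They are not a convoy in $Q$, so two of them have $d_Q>H^3$. Then $I'\subset E_1$, a contradiction. So fewer than $A$ lines of $Y$ visit the child, and they can serve as its set $U$.

Suppose the child has a convoy. This contains some $a\in Y$, because the complement of $Y$ spoils no child. It is not a convoy in $Q$, so it also contains some $a'$ with $d_Q(a,a')>H^3/2$. If $a'\in Y$, then $I'\subset E_1$. Otherwise, $|a-a'|\le H^{1/3}$ on $I'$ implies $d_Q(a,a')\le3H^{-2/3}L$, and so $I'\subset E_2$. Both cases are contradictions. ∎

Apply Lemma 4 to the boxes of the path, level by level. Outside a set of measure $CL_0^{-1/6}L_n$, every calm time has a sound level-0 box. At such a time,
$$
(u-\bar u)(s,y(s))\le\eta\Lambda+A\|p\|_\infty\le2\eta\Lambda.\tag{11}
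$$

#### 4. Deficient activity

Let $D$ be the set of calm times with $(u-\bar u)(s,y(s))<-\eta\Lambda$. We show that, except with probability $\epsilon/2$, we have $|D|\le2L_n/L_0$ for every $\Phi$ and every path. We count sparse trees, a device familiar from percolation theory [15].

Put $\kappa_0=0$ and $\kappa_j=\kappa_{j-1}+1/L_{j-1}$. Call a level-$j$ interval $I$ *heavy* if $|D\cap I|>\kappa_jL_j$. If $|D|>2L_n/L_0$, the top interval is heavy.

The heavy level-$(j-1)$ subintervals of a heavy level-$j$ interval have total length greater than $L_{j-1}^8$. We can therefore choose $L_{j-1}$ of them at mutual distances at least $L_{j-1}^6$. Do this recursively, and choose one time of $D$ in each resulting level-0 interval. We get $M=\prod_{j<n}L_j$ points on the path. Round them to points $(s_\alpha,y_\alpha)$ of the level-0 grids.

For each $\alpha$, at most $L_{j-1}^2$ other points first share an interval with it at level $j$. Hence
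$$
\sum_{\beta\ne\alpha}|s_\alpha-s_\beta|^{-1}\le1.\tag{12}
$$
We chose $M/\prod_{i\le j-2}L_i$ boxes of level $j-1$, each among at most $L_j^3$ children of its parent. So the number of possible point configurations is at most $\exp(CM\log\Lambda)$.

Let $p_-=(p-2\operatorname{Lip}(p)/L_0)_+$, and set $F_i=\sum_\alpha p_-(a_i(s_\alpha)-y_\alpha)$, with $F_i=0$ if $\omega_i\notin J$. Each term of $F_i$ is at most the corresponding term of $u$ before rounding. Rounding and lowering $p$ change the mean of $u$ at each point by at most $C\Lambda/L_0$. For the configuration just constructed, it follows that
$$
\sum_iF_i\le\sum_i\mathbb EF_i-\eta\Lambda M/2 .
$$

For a fixed configuration, Eqs. (9) and (12) give $\sum_i\mathbb EF_i^2\le C\Lambda M$. The $F_i$ are independent and nonnegative. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$, shows that the displayed event has probability at most $\exp(-c\eta^2\Lambda M)$.

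Summing over configurations gives at most $e^{-M}$. Since $M\ge L_{n-1}\ge\epsilon^{-c}$, we can also sum over the net. This proves the bound on $|D|$.

Together with Eqs. (8) and (11), this gives the inequality of Proposition 3 outside a set of measure $CL_0^{-1/6}\le\Lambda^{-3}$. ∎

### D. Narrow pulse: the frequency tails

We now complete the proof of Eq. (5) for $\lambda\to\infty$ and $\lambda<\ell^4$. In this subsection, integrals and norms are over $[0,T']$. We apply Proposition 3 to the drive $\psi_N(\min(t,T'))$.

Let $\sigma_{\rm lo}$ be the part of $\sigma_N$ due to frequencies $|\omega|<\lambda$. For $R=\lambda,2\lambda,4\lambda,\dots$, let $\sigma_R$ be the part due to the shell $R\le|\omega|<2R$, and let $X_R=\int\sigma_R$.

Since $g\le C/(1+\omega^2)$, Markov's inequality and a union bound show that w.h.p., for every shell, the fraction of elements with $|\omega|\ge R$ is at most $R^{-1/2}$. Equation (7) gives
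$$
X_R\le CR^{-1/2}+\frac CR\int\sigma_N\sigma_R,\tag{13}
$$
where the last term is absent for $R\ge R_*$. Lemma 2 gives
$$
\sigma_{\rm lo}\le C\lambda\ell^4,\qquad\sigma_R\le CR\ell^4\ \ (R<R_*),\qquad\sigma_N\le C\ell^4\epsilon^{-2/3}.\tag{14}
$$
For the last bound, split the population at $|\omega|=\epsilon^{-2/3}$.

#### 1. Shells with $R\ge\ell^{200}$

Suppose also that $R<R_*$, and put $m=\lceil R^{1/10}\rceil$. Consider times $t_1<\dots<t_m$ in an interval of length $1/(8R)$.

W.h.p., for all such shells and times, at most $CR\ell^4$ elements of the shell fire at one or more of the $t_k$. To see this, write each $\Theta_{t_k}$ as $\Theta_{t_1}$ followed by a map in $\mathcal F_{1/R}$. Lemma 1 on $[-2R,2R]$ approximates the whole $m$-tuple, to within $C\epsilon^3$, by one of $\exp(CR\ell^2)$ tuples of flows. For each of these, the expected number of elements within $2\epsilon$ of zero at some $t_k$ is at most $Cm\lambda$. Chernoff's bound and a union bound give the assertion.

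Now suppose two elements of the shell both fire at times $t$ and $t'$, where $\epsilon R^{-4/5}\le t'-t\le1/(8R)$. Lift their phase difference $\Delta$ so that $|\Delta(t)|\le2\epsilon$. It obeys $\dot\Delta=\omega-\omega'+\beta\Delta$ with $|\beta|\le|b|$. Thus $|\Delta(t')|\le1$, and since both elements fire at $t'$, in fact $|\Delta(t')|\le2\epsilon$. It follows that $|\omega-\omega'|\le CR^{4/5}$. By Lemma 2, at most $CR^{4/5}\ell^4$ elements of the shell fire at both times.

Call a time *rich* if at least $R^{19/20}$ elements of the shell are firing. Suppose one interval of length $1/(8R)$ contained $m$ rich times, pairwise separated by $\epsilon R^{-4/5}$. The number of elements involved would be at least
$$
mR^{19/20}-Cm^2R^{4/5}\ell^4\ge R^{21/20}-CR\ell^4 .
$$
This contradicts the bound $CR\ell^4$, because $R^{1/20}\ge\ell^{10}$.

The rich times therefore have total measure at most $CR\,m\,\epsilon R^{-4/5}\le C\epsilon^{7/10}$. At other times $\sigma_R\le CR^{19/20}$. Equations (13) and (14) now give
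$$
X_R\le CR^{-1/20}+C\ell^8\epsilon^{1/30}.
$$
There are $O(\ell)$ shells below $R_*$, so
$$
\sum_{R\ge\ell^{200}}X_R\le C\ell^{-10}.\tag{15}
$$

#### 2. The remaining frequencies

Apply Proposition 3 with $\eta=1$, $\Lambda=k\lambda$ and $\Omega=\Lambda^{100}$, for each $k=1,2,4,\dots\le\ell^{205}$. W.h.p., for each $k$, the frequencies $|\omega|<(k\lambda)^{100}$ contribute more than $Ck$ to the activity only on a set of measure at most $k^{-3}$.

These frequencies include the shell $R$ once $k\ge R^{1/100}$. Summing over dyadic values of the activity, up to the bounds (14), we find for $R<\ell^{200}$ that
$$
\|\sigma_{\rm lo}\|_2\le C,\qquad\|\sigma_R\|_2^2\le CR^{1/100}X_R+CR^{-1/100}.
$$

Put $\Sigma=\sum_{R<\ell^{200}}\|\sigma_R\|_2$. Equations (13)–(15) and the Cauchy–Schwarz inequality give
$$
X_R\le CR^{-1/2}+CR^{-1}(1+\Sigma)\|\sigma_R\|_2+C\ell^{-6}.
$$
Since $\ell^{-6}\le R^{-3/100}$, the last two displays imply $\|\sigma_R\|_2\le CR^{-1/200}(1+\Sigma)$. Hence $\Sigma\le C\lambda^{-1/200}(1+\Sigma)$, and $\Sigma\to0$. With Eq. (15), this proves $\int(\sigma_N-\sigma_{\rm lo})\to0$.

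Finally, apply Proposition 3 with $\Lambda=\Omega=\lambda$ and arbitrary $\eta$. On its exceptional set, use $\|\sigma_{\rm lo}\|_2\le C$. W.h.p. we obtain
$$
\int|\sigma_{\rm lo}-\sigma[\psi_N]|\le3\eta T+C\lambda^{-3/2}+C/\lambda .
$$
This proves Eq. (5), so (a) implies (b).

### E. Pulse of width $O(1/N)$

We now show that (c) implies (a). The symmetry $(\theta,\omega,b,K)\mapsto(-\theta,-\omega,-b,-K)$ lets us assume $K>0$, here and in Sec. III F. We begin with the trapping of a single element by its own pulse.

**Lemma 5.** *Let $\rho_0>0$. Almost surely, the following holds. Suppose that along a subsequence $N\epsilon\le\lambda_*$ and $\psi_N\to\chi$ uniformly on $[0,T]$. Then $\chi(t)+(\omega+b)t$ is nondecreasing for every $\omega\in\operatorname{supp}g$ with $\omega+b>-Kp(0)/\lambda_*$.*

*Proof.* An element at a multiple of $2\pi$ has velocity at least $\omega_j+b+Kp(0)/\lambda_*$. If $\omega_j$ is close to $\omega$, this is positive, so the element never crosses the firing phase backward.

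Almost surely the labels are dense in the product of the circle and $\operatorname{supp}g$. By continuity, no trajectory of $\Theta^\chi(\cdot,\omega)$ passes from positive to negative values. By continuity in the initial phase, the trajectory that equals $0$ at time $t$ is nonnegative afterward. Equation (3) then gives
$$
\chi(t+h)-\chi(t)+(\omega+b)h\ge-o(h)\qquad(h\downarrow0).
$$
A continuous function with nonnegative lower right derivative is nondecreasing. ∎

Suppose that (c) holds, but $N\epsilon\le\lambda_*$ along a subsequence.

If $g$ is Lorentzian, take $\rho_0$ to be a Poisson kernel with $\rho_0(0)<p(0)/\lambda_*$. Along a further subsequence, $\psi_N\to\bar\psi$ uniformly almost surely. Lemma 5 forces $\sigma(0)\ge p(0)/\lambda_*$, a contradiction.

If $g$ has compact support, trapping may be impossible, and we use the flux instead. Choose $\omega_*\in\operatorname{supp}g$ with $v=\omega_*+b\ne0$, and put $J=[\omega_*-\delta,\omega_*+\delta]$. For $\omega\in J$, let $\rho_0=1/2\pi$. For other $\omega$, let $\rho_0$ be a fixed Lipschitz density that vanishes on $[-1,1]$. The constants below do not depend on $\delta$.

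Choose $\tau\in(0,T]$ so that no mean-field trajectory moves more than $1/2$ by time $\tau$. On $[0,\tau]$ we have $0<\sigma\le C\delta$, and w.h.p. only elements with frequencies in $J$ fire. Put $X=\int_0^\tau\sigma>0$. The mean-field net flux through zero is
$$
\Gamma=\int_0^\tau\!\!\int(\omega+b+K\sigma)\rho(0,\omega,t)g\,d\omega\,dt=vX+O(\delta X).
$$

For $q=p$ or $q=p^2$, and with phases taken in $(-\pi,\pi]$, define
$$
\Gamma_N(q)=\frac1\lambda\sum_j\int_0^\tau q(\theta_j/\epsilon)\,\dot\theta_j\,dt .
$$
An element that is not firing at time $0$ or $\tau$ contributes $N^{-1}\int q$ times its net number of crossings. W.h.p. the others form a vanishing fraction and contribute $O(1/N)$ each. So (c) and the law of large numbers give $\Gamma_N(q)\to\Gamma\int q$ in probability.

For $q=p$, Eq. (1) gives
$$
\Gamma_N(p)=\big(v+O(\delta+\epsilon^2)\big)\int_0^\tau\sigma_N+K\int_0^\tau\sigma_N^2 .
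$$
Since $\int_0^\tau\sigma_N\to X$, we conclude that $\int_0^\tau\sigma_N^2\le C\delta X+o(1)$.

On the other hand,
$$
\lambda^{-1}\sum_jp(\theta_j/\epsilon)^2\le\min(\lambda_*\sigma_N^2,\ \|p\|_\infty\sigma_N),
$$
and $|\dot\theta_j|\le C+K\sigma_N$. Hence $|\Gamma_N(p^2)|\le C(1+\lambda_*)\int_0^\tau\sigma_N^2$. In the limit we get
$$
(|v|-C\delta)\int p^2\le C(1+\lambda_*)\delta,
$$
which is false for small $\delta$. This completes the proof of Theorem 1. ∎

### F. Ultranarrow pulse

We turn to Theorem 2, where $N\epsilon\to0$.

Suppose first that $g$ is Lorentzian. Almost surely, for every $M$ there is an index $j$ with $\omega_j<-M$. For large $N$ this element cannot cross the firing phase backward, so $\theta_j(t)\ge\theta_j(0)-2\pi$. Equation (3) gives $\psi_N(t)\ge(M-|b|)t-2\pi$. This proves (ii).

Now let $g$ have compact support. Averaging Eq. (6) over $j$ gives $K\int_0^T\sigma_N^2\le C(1+\int_0^T\sigma_N)$. Thus $\int_0^T\sigma_N^2\le C$, and
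$$
|\psi_N(t)-\psi_N(t')|\le C|t-t'|^{1/2}.
$$
By the Arzelà–Ascoli theorem, it suffices to identify an arbitrary uniform limit point $\chi$. It is nondecreasing. By Lemma 5 with small $\lambda_*$, so is $\chi(t)+(\omega_-+b)t$. Hence $\chi(t)\ge\nu t$.

For the reverse inequality, fix a short interval $[t,t+h]$ and take $\epsilon^2\le h$. An element that fires during this interval stays within $C\sqrt h$ of one multiple of $2\pi$. It therefore satisfies $\dot\theta_j\ge\dot\xi$ throughout the interval, where
$$
\xi(s)=\psi_N(s)-(\nu+Ch)s.
$$

Let $\xi(t)<z<\xi(t+h)$. At the first time after $t$ that $\xi$ reaches $z$, we have $\dot\xi\ge0$. Thus $\sigma_N>0$, and some element is firing. Assign $z$ to such an element.

If $z<z'$ are assigned to the same element, its phase advances by at least $z'-z$ between two times at which it is firing. So $z'-z\le2\epsilon$. There are only $N$ elements, and hence
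$$
\xi(t+h)-\xi(t)\le2N\epsilon .
$$
In the limit, $\chi(t+h)-\chi(t)\le(\nu+Ch)h$. Summing over a partition and letting $h\to0$ gives $\chi(t)\le\nu t$. This proves (i). ∎

### G. Identical elements

The sufficiency of $N\epsilon\to\infty$ relies on the spread of frequencies. Without that spread, the clumps described in the Introduction do stop the population.

**Proposition 6.** *Let all frequencies equal $\omega>-b$, let $K<0$, and let the initial phases be independent and uniform on $[-2\pi,0)$. If $1\le N\epsilon=o(\log N)$, then the fraction of elements whose phase becomes positive by time $T$ tends to zero in probability.*

By contrast, the mean-field equation predicts a positive initial flux through zero whenever $|K|<2\pi(\omega+b)$.

*Proof.* Choose $c$ so that $p(x)\ge p(0)/2$ for $|x|\le ce^{|b|T}$. Choose $M$ with $|K|Mp(0)/2>\omega+b$. For fixed small $\delta>0$, the interval $[-\delta,0)$ contains $N^{1-o(1)}$ disjoint arcs of length $c\epsilon$. Each holds at least $M\lambda$ initial phases with probability at least $e^{-C\lambda}=N^{-o(1)}$. These events are negatively correlated, so by Chebyshev's inequality one of them occurs w.h.p.

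The members of that clump stay within $c\epsilon e^{|b|T}$ of one another. Any of them would have negative velocity at $\theta=0$, so none passes zero. Identical elements preserve their order, so no element starting below $-\delta$ passes zero either. Now let $\delta\to0$. ∎

## IV. Conclusion

For randomly sampled populations with Lorentzian or bounded, compactly supported frequency densities, the delta-pulse equation describes Eq. (1) over a fixed time interval, for all admissible initial densities, exactly when $N\epsilon\to\infty$. In that regime the planar dynamics of Ref. [2] are realized by large finite populations. When $N\epsilon\to0$ and the initial density is positive, the limit is instead set by the edge of the frequency distribution, and the magnitude of $K$ drops out.

Three problems remain. We have not identified the limit when $N\epsilon$ tends to a positive constant. We have not treated times that grow with $N$, over which rare clumps might cause transitions between the bistable states. Finally, our proofs use the fact that every element feels the same drive, its own pulse included, and the model without self-coupling would need a separate analysis.
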